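# ON THE DOMAIN OF ATTRACTION OF THE LIMITING SPECTRAL DISTRIBUTION OF A MULTIVARIATE F MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent random samples of sizes $m$ and $n$ are drawn from two arbitrary $p$-variate populations, with $p/m\to y\in(0,\infty)$ and $p/n\to z\in(0,1)$. Assuming only that their F matrix is defined with probability tending to one, we determine all pairs of populations for which its spectral distribution has the normal-theory limit. This happens if and only if one nonrandom linear transformation makes both populations obey two weak laws of large numbers, one for lengths and one for angles. It happens if and only if, after one such transformation, both sample covariance matrices obey the Marchenko–Pastur law. It also happens if and only if the first two moments of the associated beta matrix have their normal-theory limits. We further derive the limit in nonnormal and nonnull cases, for populations which put no mass on proper subspaces and satisfy a condition excluding near duplicates. Neither finite moments nor independent components are required.

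*Keywords and Phrases:* Domain of attraction, leverage, Marchenko–Pastur law, multivariate F matrix, nonnormal populations, scatter functional, Wachter's law.

## 1. INTRODUCTION

Invariant procedures for comparing two covariance matrices depend on the data through the eigenvalues of an F matrix. When there are many variables, these procedures are centered by means of a limit law first obtained for normal data. One therefore wants to know exactly which populations lead to this law, and what replaces it otherwise. For Student's statistic, the first question was settled by Giné, Götze and Mason (1997).

Let $P_1,P_2$ be probability distributions on $\mathbb R^p$, depending on $p$ in any way. Let $\xi_1,\dots,\xi_N$ be independent, the first $n_1=m$ from $P_1$ and the other $n_2=n$ from $P_2$. Put
$$S_1=\sum_{i\le m}\xi_i\xi_i^\top,\qquad S_2=\sum_{i>m}\xi_i\xi_i^\top,\qquad \mathbf F=\frac nm S_1S_2^{-1},\qquad B=S_1(S_1+S_2)^+,$$
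where $+$ denotes the Moore–Penrose inverse. The hat matrix $H$ has entries $H_{ij}=\xi_i^\top(S_1+S_2)^+\xi_j$. Our standing assumption is
$$p/m\to y\in(0,\infty),\qquad p/n\to z\in(0,1),\qquad \Pr(S_2\text{ is nonsingular})\to1. \tag{1.1}$$
Write $\alpha=\lim m/N$ and $c=\lim p/N$. Convergence of the empirical distribution function (e.d.f.) of the eigenvalues of a matrix always means weak convergence in probability.

For $P_1=P_2=N(0,I)$, the e.d.f. of $\mathbf F$ tends to the law $F_{y,z}$ with mass $(1-1/y)_+$ at zero and density
$$\frac{(1-z)\sqrt{(x-x_-)(x_+-x)}}{2\pi x(y+zx)}\quad\text{on }(x_-,x_+),\qquad x_\pm=\frac{(1\pm\sqrt{y+z-yz})^2}{(1-z)^2}.$$
See Wachter (1980), Yin, Bai and Krishnaiah (1983) and Silverstein (1985). Bai, Yin and Krishnaiah (1984) obtained this law from its moments and raised the problem of nonnormal populations and nonnull cases. In the normal case, the e.d.f.s of $S_1/m$ and $S_2/n$ tend to the laws of Marchenko and Pastur (1967) with ratios $y$ and $z$.

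Many sufficient conditions have since been found. Spherical populations were considered by Bai, Yin and Krishnaiah (1986), and independent components by Silverstein (1995) and Bai, Hu, Pan and Zhou (2015). Bai and Zhou (2008) and Pajor and Pastur (2009) replaced independence by concentration of all bounded quadratic forms. Such concentration is not necessary; see Adamczak (2013). Kunisky (2023) treated random subsets of tight frames, which corresponds to $P_1=P_2$ with the entries of $H-cI$ of order $p^{-1/2+o(1)}$. For one isotropic population, Yaskov (2016) characterized the Marchenko–Pastur law by concentration of a quadratic form in the resolvent of the sample covariance matrix itself. Xie (2026) gave characterizations which allow a random radius and involve all projections of a proportional rank.

We give necessary and sufficient conditions on the two populations themselves. They involve only lengths and inner products. Equality of the covariance structures is not assumed; in a suitable form, it is part of the conclusion.

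**Definition.** A nonrandom nonsingular matrix $A=A_p$ *standardizes* $P$ if there are sets $\Omega=\Omega_p$ with $P(\Omega)\to1$ such that $\zeta=A\xi\,1_\Omega(\xi)$, $\xi\sim P$, and an independent copy $\zeta'$ satisfy
$$|\zeta|^2/p\to1\text{ in probability},\qquad E\zeta\zeta^\top\preceq I,\qquad E(\zeta^\top\zeta')^4=o(p^3). \tag{1.2}$$

**Theorem 1.1.** *Under (1.1), the following are equivalent.*

*(a) The e.d.f. of $\mathbf F$ tends to $F_{y,z}$.*

*(b) $p^{-1}E\operatorname{tr}B\to\alpha$ and $p^{-1}E\operatorname{tr}B^2\to\alpha^2+c\alpha(1-\alpha)$.*

*(c) One matrix standardizes both $P_1$ and $P_2$.*

*(d) There is a nonrandom nonsingular $A=A_p$ such that, for $k=1,2$ and independent $\eta_0,\dots,\eta_p\sim P_k$,*
$$\frac{|A\eta_0|^2}{p}\to1,\qquad \sum_{j=1}^p\cos^2(A\eta_0,A\eta_j)\to1\qquad\text{in probability}.$$
*Here the cosine of the angle between two vectors is taken as zero if either vanishes.*

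*(e) There is a nonrandom nonsingular $A=A_p$ such that the e.d.f.s of $AS_1A^\top/m$ and $AS_2A^\top/n$ tend to the Marchenko–Pastur laws with ratios $y$ and $z$.*

*When $P_1=P_2$, they are also equivalent to*

*(f) $H_{11}\to c$ in probability.*

Conditions (c) and (d) do not involve the sample sizes. Two moments determine the whole limit because the normal-theory law has the following extremal property.

**Theorem 1.2.** *Assume (1.1) and $p^{-1}E\operatorname{tr}B\to\beta$, where $0<\beta<\min(1,1/y)$. Put*
$$h_1=y\beta,\quad h_2=z(1-\beta),\quad g_k=\frac{h_k}{1-h_k},\quad w_1=\beta(1-h_1),\quad w_2=(1-\beta)(1-h_2).$$
*Then*
$$\limsup p^{-1}E\operatorname{tr}(B-B^2)\le w:=\frac{w_1w_2}{w_1+w_2}. \tag{1.3}$$
*Moreover, $p^{-1}E\operatorname{tr}(B-B^2)\to w$ if and only if the e.d.f. of $(g_2/g_1)\mathbf F$ tends to $F_{y,z}$.*

To describe other limits, suppose that $P_1,P_2$ put no mass on proper linear subspaces. For $s>0$, set $s_1=s$, $s_2=1$, and let $\Sigma(s)$ be the unique positive definite solution of
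$$\Sigma=\sum_{k=1}^2n_k\int\frac{s_k\,\xi\xi^\top}{1+s_k\,\xi^\top\Sigma^{-1}\xi}\,dP_k(\xi). \tag{1.4}$$
Up to a factor, this is a multivariate $t$ scatter functional with $N-p$ degrees of freedom (see Section 2). Put
$$\beta_p(s)=\frac mp\int\frac{s\,\xi^\top\Sigma(s)^{-1}\xi}{1+s\,\xi^\top\Sigma(s)^{-1}\xi}\,dP_1(\xi),\qquad \hat\xi=\frac{\Sigma(1)^{-1/2}\xi}{(1+\xi^\top\Sigma(1)^{-1}\xi)^{1/2}}.$$

**Theorem 1.3.** *Assume (1.1), and let $P_1,P_2$ put no mass on proper linear subspaces. Suppose that, for $k=1,2$ and independent $\xi,\eta\sim P_k$,*
$$p\Pr(|\hat\xi^\top\hat\eta|>a)\to0\qquad\text{for every }a>0. \tag{1.5}$$
*Then the e.d.f. of $\mathbf F$ tends to a nonrandom law $F$ on $[0,\infty]$ if and only if $\beta_p(s)$ converges for every $s>0$. The limit is determined by*
$$\int\frac{szx}{y+szx}\,dF(x)=\lim\beta_p(s). \tag{1.6}$$
*In particular, (1.5) holds if there are a constant $\kappa$ and a function $\rho$ with $\rho(0+)=0$, both independent of $p$, such that under each $P_k$*
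$$E(v^\top\xi)^4\le\kappa\{E(v^\top\xi)^2\}^2<\infty,\qquad \Pr\{(v^\top\xi)^2\le\delta E(v^\top\xi)^2\}\le\rho(\delta) \tag{1.7}$$
*for all $v\ne0$ and $\delta>0$.*

Condition (1.7) concerns one-dimensional marginals only, and the quadratic form in (1.4) need not concentrate. We show that (1.5) cannot be omitted, but do not claim that it is necessary for (1.6).

Theorem 1.1 also yields an explicit criterion for a single sample.

**Corollary 1.4.** *Let $\xi,\eta\sim P_1$ be independent, with $E\xi\xi^\top=I$, and let $p/m\to y\in(0,\infty)$. The e.d.f. of $S_1/m$ tends to the Marchenko–Pastur law with ratio $y$ if and only if $|\xi|^2/p\to1$ in probability and $p\Pr(|\xi^\top\eta|>ap)\to0$ for every $a>0$.*

Several ingredients have antecedents. Limiting equations for elliptical populations and for normal mixtures were obtained by El Karoui (2009) and by Benaych-Georges and Couillet (2016). An equation of the form (1.4) appears in the study of row sampling by Niu, Liao, Ling and Mahoney (2025). Xia and Xiong (2014) showed that fourth-order information suffices for matrices built from linear codes. Adding observations one at a time goes back to Marchenko and Pastur (1967), and the path in Lemma 4.1 is in the spirit of the method of characteristics; compare von Soosten and Warzel (2019). Section 3 compares two distributions through a positive definite kernel, as in Gretton et al. (2012).

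## 2. PRELIMINARIES

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The letter $C$ denotes constants independent of $p$. Put
$$T(s)=p^{-1}\operatorname{tr}\,sS_1(sS_1+S_2)^+ .$$
When $S_2$ is nonsingular, $T(s)$ is the integral of $smx/(n+smx)$ against the e.d.f. of $\mathbf F$. The constants and the functions $szx/(y+szx)$, $s>0$, span a dense subspace of $C[0,\infty]$. So convergence of the e.d.f. on $[0,\infty]$ is equivalent to convergence of every $T(s)$ in probability.

For $W\succeq0$, define the leverage function
$$\ell_W(\xi)=\xi^\top(W+\xi\xi^\top)^+\xi=\sup_v\{2v^\top\xi-(v^\top\xi)^2-v^\top Wv\}. \tag{2.1}$$
It lies in $[0,1]$, decreases in $W$, and is invariant under nonsingular changes of coordinates. If $W\succ0$, it equals $q/(1+q)$ with $q=\xi^\top W^{-1}\xi$.

A *Poisson sample* with finite intensity $\mu$ is a Poisson point process with that intensity. When there are two populations, each point carries the label of its population. We use Mecke's formula (Last and Penrose (2017), Theorem 4.4): for $f\ge0$,
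$$E\sum_{i_1,\dots,i_r\text{ distinct}}f(\xi_{i_1},\dots,\xi_{i_r};\text{remaining points})=E\int f(\eta_1,\dots,\eta_r;\text{all points})\,d\mu^r. \tag{2.2}$$
In particular, for $S=\sum\xi_i\xi_i^\top$ and nonrandom $R\succeq0$,
$$E\int\ell_{S+R}\,d\mu=E\operatorname{tr}S(S+R)^+\le p. \tag{2.3}$$

We also use the following result of Kent and Tyler (1991), in the form for general distributions given by Dümbgen, Pauly and Schweizer (2015). If $\nu>0$ and $P$ puts no mass on proper linear subspaces, then
$$V=\int\frac{(\nu+p)\xi\xi^\top}{\nu+\xi^\top V^{-1}\xi}\,dP$$
has exactly one positive definite solution. Taking $\nu=N-p$ and $\Sigma=\nu V$ gives existence and uniqueness in (1.4).

**Lemma 2.1.** *For finite measures with bounded support, put $\Delta(\mu)=\iint(\xi^\top\eta)^4d\mu\,d\mu$. Then, for every matrix $G$,*
$$\iint(\xi^\top G\eta)^4\,d\mu(\xi)\,d\mu'(\eta)\le\|G\|^4\{\Delta(\mu)\Delta(\mu')\}^{1/2}.$$

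*Proof.* Let $t=\int\xi^{\otimes4}d\mu$ and $t'=\int\eta^{\otimes4}d\mu'$. The left side is $\langle t,G^{\otimes4}t'\rangle$, and $\Delta(\mu)=|t|^2$. ∎

**Lemma 2.2.** *Deleting one observation changes each of $\operatorname{tr}H$, $\operatorname{tr}B$, $\operatorname{tr}B^2$ and $pT(s)$ by at most $4$.*

*Proof.* The matrix $H$ is the projection onto the row space of $X=(\xi_1,\dots,\xi_N)$. Replace $\xi_i$ by zero. The old and new row spaces both contain $\{X^\top v:v^\top\xi_i=0\}$ with codimension at most one. So $H$ changes by at most $2$ in trace norm. Now $\operatorname{tr}B^j=\operatorname{tr}(JH)^j$, where $J$ projects onto the first $m$ coordinates. For $T(s)$, rescale the first sample. ∎

Consequently, at a cost of $o(p)$ in mean, we may pass to a Poisson sample with intensity $n_1P_1+n_2P_2$. At the same cost, we may discard the observations in sets of probability $o(1)$.

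**Lemma 2.3.** *Let $T_1,T_1',T_2,T_2'$ be random nonnegative definite matrices, the last two nonsingular with probability tending to one. Suppose the e.d.f.s of $T_1$ and $T_2$ have nonrandom limits with compact support in $[0,\infty)$ and $(0,\infty)$ respectively. Suppose the e.d.f. of each $T_k-T_k'$ tends to the unit mass at zero. Then the Lévy distance between the e.d.f.s of $T_1T_2^{-1}$ and $T_1'T_2'^{-1}$ tends to zero in probability.*

*Proof.* With probability tending to one, there is a subspace of codimension $o(p)$ whose unit vectors satisfy
$$v^\top T_1v\le C,\qquad v^\top T_2v\ge1/C,\qquad |v^\top(T_k-T_k')v|=o(1).$$
On it, the two Rayleigh quotients differ uniformly by $o(1)$. By the Courant–Fischer theorem, restriction to this subspace changes either e.d.f. by $o(1)$. ∎

**Lemma 2.4.** *Let $A$ be nonsingular and $P_k(\Omega_k)\to1$. Suppose that, for $k=1,2$, the vector $\zeta=A\xi1_{\Omega_k}(\xi)$, $\xi\sim P_k$, and its matrix $\Gamma_k=E\zeta\zeta^\top$ satisfy*
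$$|\zeta|^2\le p+o(p)\text{ uniformly},\qquad\|\Gamma_k-I\|_1=o(p),\qquad E(\zeta^\top\zeta')^4=o(p^3).$$
*Then (c) holds.*

*Proof.* Let $D=I+(\Gamma_1-I)_++(\Gamma_2-I)_+$. Then $D\succeq I$, $D\succeq\Gamma_k$ and $\operatorname{tr}(D-I)=o(p)$. Replace $A$ by $D^{-1/2}A$. The second condition in (1.2) now holds, and the third follows from Lemma 2.1. The new squared length is at most $p+o(p)$ and has mean $\operatorname{tr}D^{-1}\Gamma_k=p-o(p)$. This gives the first condition. ∎

**Lemma 2.5.** *Conditions (c) and (d) are equivalent.*

*Proof.* Assume (c) and fix $k$. Shrink $\Omega$ so that $|A\xi|^2/p\to1$ uniformly on it. Put $\zeta_j=A\eta_j1_\Omega(\eta_j)$ and $\Gamma=E\zeta_0\zeta_0^\top$. Then $\Gamma\preceq I$ and $\operatorname{tr}\Gamma=p-o(p)$.

Given $\zeta_0$, the sum $p^{-2}\sum_{j=1}^p(\zeta_0^\top\zeta_j)^2$ has mean $\zeta_0^\top\Gamma\zeta_0/p$. This is at most $1+o(1)$ and has expectation $\operatorname{tr}\Gamma^2/p\to1$, so it tends to one in probability. The expected conditional variance is at most $p^{-3}E(\zeta_0^\top\zeta_1)^4\to0$. On $\{\eta_0\in\Omega\}$, the terms in (d) with $\eta_j\notin\Omega$ have total expectation at most $(1+o(1))P_k(\Omega^c)$, because $\Gamma\preceq I$. Hence (d) holds.

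Assume (d), and put $X_j=\cos^2(A\eta_0,A\eta_j)$. By Markov's inequality, there is a set $\Omega$ with $P_k(\Omega)\to1$ such that both limits in (d) hold conditionally on $\eta_0$, uniformly for $\eta_0\in\Omega$. Let $E_0$ denote this conditional expectation. Then $(E_0e^{-tX_1})^p\to e^{-t}$, so $pE_0(1-e^{-tX_1})\to t$ for $t=1,2$. Hence $pE_0(1-e^{-X_1})^2\to0$. Since $0\le X_1\le1$,
$$pE_0X_1^2\to0,\qquad pE_0X_1\to1.$$
For $\zeta=A\eta_01_\Omega(\eta_0)$, it follows that $E(\zeta^\top\zeta')^4=o(p^3)$, $\operatorname{tr}\Gamma^2\le p+o(p)$ and $\operatorname{tr}\Gamma=p+o(p)$. Thus $\|\Gamma-I\|_2^2=o(p)$, and Lemma 2.4 applies. ∎

## 3. THE FIRST TWO MOMENTS FOR ARBITRARY POPULATIONS

Since $H$ is a projection,
$$\operatorname{tr}B=\sum_{i\le m}H_{ii},\qquad \operatorname{tr}(B-B^2)=\sum_{i\le m<j}H_{ij}^2 .$$
If $P_1=P_2$, exchangeability gives $EH_{11}\to c$ and
$$E\operatorname{tr}B=mEH_{11},\qquad E\operatorname{tr}(B-B^2)=\frac{mn}{N-1}E\{H_{11}(1-H_{11})\}.$$
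So (b) and (f) are equivalent in this case. For standard normal populations, $H_{11}$ has a beta distribution with parameters $p/2$ and $(N-p)/2$, so (b) holds. The moments of $B$ are integrals of bounded continuous functions against the e.d.f. of $\mathbf F$. Therefore (a) implies (b) for all populations.

We now prove (1.3). Take a Poisson sample with intensity $\mu=\mu_1+\mu_2$, where $\mu_k=n_kP_k$. Let
$$W=S+\varepsilon I,\qquad H^\varepsilon_{ij}=\xi_i^\top W^{-1}\xi_j .$$
Then $0\preceq H^\varepsilon\preceq H$. Choose $\varepsilon=\varepsilon_p>0$ so small that $E\operatorname{tr}(H-H^\varepsilon)\le1$. Let $b_{kl}$ be the expected sum of $(H^\varepsilon_{ij})^2$ over $i\ne j$ with labels $k$ and $l$. By (1.1), (2.2) and Lemma 2.2,
$$E\int\ell_W\,d\mu_k=n_kh_k+o(p),\qquad b_{12}=E\operatorname{tr}(B-B^2)+o(p). \tag{3.1}$$
Put $V_k=E\int(\ell_W-h_k)^2d\mu_k$. Since $\sum_{j\ne i}(H_{ij}^\varepsilon)^2\le H^\varepsilon_{ii}(1-H^\varepsilon_{ii})$, we obtain
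$$b_{kk}+b_{12}\le E\int\ell_W(1-\ell_W)\,d\mu_k=pw_k-V_k+o(p). \tag{3.2}$$

Write $q(\xi,\eta)=\xi^\top W^{-1}\eta$ and $q(\xi)=q(\xi,\xi)$. If $\xi$ and $\eta$ are added to the sample, their block of $H^\varepsilon$ is $Q(I+Q)^{-1}$, where $Q$ is their Gram matrix for $q$. The square of its off-diagonal entry is
$$\mathcal K(\xi,\eta)=\frac{q(\xi,\eta)^2}{\{(1+q(\xi))(1+q(\eta))-q(\xi,\eta)^2\}^2}=\sum_{j\ge1}\frac{j\,q(\xi,\eta)^{2j}}{(1+q(\xi))^{j+1}(1+q(\eta))^{j+1}}. \tag{3.3}$$
By (2.2), $b_{kl}=E\iint\mathcal K\,d\mu_k\,d\mu_l$.

Every term in (3.3) is nonnegative and is a nonnegative definite kernel, and their sum is at most one. Let $\nu=\mu_1/w_1-\mu_2/w_2$. Keeping only the first term gives
$$\frac{b_{11}}{w_1^2}+\frac{b_{22}}{w_2^2}-\frac{2b_{12}}{w_1w_2}=E\iint\mathcal K\,d\nu\,d\nu\ge E\|U\|_2^2,\qquad U=\int\frac{W^{-1/2}\xi\xi^\top W^{-1/2}}{(1+q(\xi))^2}\,d\nu .$$
Substituting (3.2), we get
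$$E\|U\|_2^2+\frac{V_1}{w_1^2}+\frac{V_2}{w_2^2}\le\frac{pw-b_{12}}{w^2}+o(p). \tag{3.4}$$
The left side is nonnegative, so (1.3) follows. We return to the case of equality in Section 5.

## 4. DERIVATION OF THE LIMITING SPECTRAL DISTRIBUTION

The next lemma shows that the leverage of an observation is asymptotically a function of that observation alone.

**Lemma 4.1.** *Let $\mu$ be a measure on $\mathbb R^p$ of mass $O(p)$, and write $\hat\xi=\xi/(1+|\xi|^2)^{1/2}$. Suppose that*
$$R:=I-\int\hat\xi\hat\xi^\top d\mu\succeq0,\qquad \Delta:=\iint(\hat\xi^\top\hat\eta)^4d\mu\,d\mu=o(p).$$
*If $S$ is formed from a Poisson sample with intensity $\mu$, then*
$$E\int\big|\ell_{S+R}(\xi)-|\hat\xi|^2\big|\,d\mu=o(p). \tag{4.1}$$
*If $\operatorname{tr}R=o(p)$, the same holds with $\ell_S$ in place of $\ell_{S+R}$.*

*Proof.* Give the points independent uniform arrival times in $[0,1]$, and let $S(t)$ be the part of $S$ present at time $t$. Put
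$$R_t=tR+(1-t)I,\qquad G=G_t=(S(t)+R_t)^{-1},$$
$$\phi(\xi)=\hat\xi^\top(G-I)\hat\xi,\qquad u(\xi)=1+\phi(\xi)=\frac{1+\xi^\top G\xi}{1+|\xi|^2},\qquad K(\xi,\eta)=(\hat\xi^\top G\hat\eta)^2 .$$
Let $D_t=\int\phi^2d\mu$, so that $D_0=0$.

Between arrivals, $dG/dt=G(I-R)G$, and hence $d\phi(\xi)/dt=\int K(\xi,\eta)\,d\mu(\eta)$. When $\eta$ arrives, $\phi(\xi)$ decreases by $K(\xi,\eta)/u(\eta)$. Therefore
$$\frac d{dt}ED_t=E\iint\left\{\frac{2\phi(\xi)\phi(\eta)K(\xi,\eta)}{u(\eta)}+\frac{K(\xi,\eta)^2}{u(\eta)^2}\right\}d\mu(\xi)\,d\mu(\eta). \tag{4.2}$$

Fix $t_0<1$ and let $L=1/(1-t_0)$. For $t\le t_0$, we have $\|G\|\le L$ and $|\phi|\le L$. Since $u(\eta)\ge\hat\eta^\top G\hat\eta$, we also have
$$K(\xi,\eta)\le Lu(\eta),\qquad \int K(\xi,\eta)\,d\mu(\xi)\le|G\hat\eta|^2\le\min\{L^2,Lu(\eta)\}.$$

Where $u(\eta)\ge1/2$, the integrand in (4.2) is at most $2\{\phi(\xi)^2+\phi(\eta)^2\}K+4K^2$. By Lemma 2.1, this region contributes at most $4L^2D_t+4L^4\Delta$. The set where $u(\eta)<1/2$ has measure at most $4D_t$. On it, $|\phi(\eta)|\le1$ and the integral over $\xi$ is at most $3L^2$. Thus
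$$\frac d{dt}ED_t\le16L^2ED_t+4L^4\Delta .$$
Gronwall's inequality gives $ED_t=o(p)$ for every fixed $t<1$.

Let $\ell^t=\ell_{S(t)+R_t}$. Then $\ell^t(\xi)=1-(1-|\hat\xi|^2)/u(\xi)$, which differs from $|\hat\xi|^2$ by at most $2|\phi(\xi)|$. Hence
$$E\int\big|\ell^t-|\hat\xi|^2\big|\,d\mu=o(p). \tag{4.3}$$

To pass to $t=1$, put $\tilde\ell=\ell_{S+R_t}$ and $\tilde G=(S+R_t)^{-1}\preceq G_t$. Since $R_t\succeq R$, both $\ell^t$ and $\ell_{S+R}$ dominate $\tilde\ell$. By (2.3),
$$E\int\tilde\ell\,d\mu=p-E\operatorname{tr}\tilde GR_t\ge p-E\operatorname{tr}G_tR_t=tE\int\ell^td\mu .$$
So $E\int(\ell^t-\tilde\ell)\,d\mu\le C(1-t)p$.

Also $\operatorname{tr}S(S+R)^+\le p-\operatorname{tr}\tilde GR$, as is seen by adding $\delta I$ to $S+R$ and letting $\delta\downarrow0$. Hence
$$E\int(\ell_{S+R}-\tilde\ell)\,d\mu\le(1-t)E\operatorname{tr}G_t(I-R)\le(1-t)E\int(1+|\phi|)\,d\mu\le C(1-t)p+o(p).$$
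Here $C$ does not depend on $t$. Combining these bounds with (4.3), and letting first $p\to\infty$ and then $t\uparrow1$, proves (4.1).

Finally, $\ell_S\ge\ell_{S+R}$ and $E\int\ell_S\,d\mu\le p=\int|\hat\xi|^2d\mu+\operatorname{tr}R$. This proves the last assertion. ∎

Suppose that $\mu=\mu_1+\mu_2$ and, correspondingly, $S=S_1+S_2$. By (2.2) and (4.1), $\operatorname{tr}S_1(S+R)^+$ differs by $o(p)$ in mean from the sum of $|\hat\xi_i|^2$ over the first sample. That sum has variance $O(p)$. So
$$E\Big|\operatorname{tr}S_1(S+R)^+-\int|\hat\xi|^2d\mu_1\Big|=o(p), \tag{4.4}$$
and $R$ may be omitted when $\operatorname{tr}R=o(p)$.

**Proof of Theorem 1.3.** Choose coordinates in which $\Sigma(1)=I$. Then $|\hat\xi|<1$ and $n_kE\hat\xi\hat\xi^\top\preceq I$ under $P_k$. Hence $E(\hat\xi^\top\hat\eta)^2\le1/n_k$, and (1.5) is equivalent to
$$pE(\hat\xi^\top\hat\eta)^4\to0. \tag{4.5}$$

The right side of (1.4) is continuous in $\Sigma$ and increasing in $\Sigma,s_1,s_2$. It equals $rI$ when $\Sigma=rI$ and $s_1=s_2=r$. It therefore maps
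$$\{\Sigma:\min(1,s)I\preceq\Sigma\preceq\max(1,s)I\}$$
into itself. By Brouwer's theorem and uniqueness, this set contains $\Sigma(s)$.

Let $\mu_k$ be the image of $n_kP_k$ under $\xi\mapsto s_k^{1/2}\Sigma(s)^{-1/2}\xi$. By (1.4), $R=0$ in Lemma 4.1. The normalized vectors of that lemma are bounded scalar multiples of $\Sigma(s)^{-1/2}\hat\xi$. So (4.5) and Lemma 2.1 give $\Delta=o(p)$. Now (4.4) shows that $T(s)-\beta_p(s)\to0$ in probability. This proves the convergence criterion and (1.6).

It remains to deduce (4.5) from (1.7). Fix $k$, and put $\Gamma=E\xi\xi^\top$ and $t=\operatorname{tr}\Gamma$. Choose $\delta_0$ with $\rho(\delta_0)\le1/4$. For a unit vector $v$, the inequalities $(v^\top\xi)^2>\delta_0v^\top\Gamma v$ and $|\xi|^2\le4t$ hold together with probability at least $1/2$. Thus
$$\frac1{n_k}\ge E(v^\top\hat\xi)^2\ge\frac{\delta_0\,v^\top\Gamma v}{2(1+4t)},$$
so $\|\Gamma\|\le C(1+t)/p$. Two applications of the fourth-moment bound give
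$$E(\xi^\top\eta)^4\le\kappa\|\Gamma\|^2E|\xi|^4\le\kappa^2\|\Gamma\|^2t^2\le C(1+t)^4/p^2 .$$

Let $0<\delta<1$, and write $\xi^{(i)}$ for the coordinates of $\xi$. If $|\xi|^2\le\delta t/2$, then
$$\sum_i\Gamma_{ii}1\{(\xi^{(i)})^2\le\delta\Gamma_{ii}\}\ge t/2.$$
This event has probability at most $2\rho(\delta)$. Since $E\hat\eta\hat\eta^\top\preceq I/n_k$, the pairs in which either vector is this short contribute at most $4\rho(\delta)/n_k$ to $E(\hat\xi^\top\hat\eta)^4$. All other vectors have $1+|\xi|^2\ge\delta(1+t)/2$. Therefore
$$pE(\hat\xi^\top\hat\eta)^4\le C\rho(\delta)+C\delta^{-4}/p,$$
which proves (4.5). ∎

**Proof that (c) implies (a).** We may take $A=I$, and shrink the sets $\Omega_k$ so that $|\xi|^2/p\to1$ uniformly on them. For $s>0$, let $\gamma>0$ solve
$$\frac{s\gamma}{y(1+s\gamma)}+\frac{\gamma}{z(1+\gamma)}=1, \tag{4.6}$$
and denote the first term by $\beta_0(s)$.

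Let $\mu_k$ be the image of $n_kP_k|_{\Omega_k}$ under $\xi\mapsto(s_k\gamma_p/p)^{1/2}\xi$. If $\gamma_p\uparrow\gamma$ slowly enough, (1.2) and Lemma 2.1 give $R\succeq0$, $\operatorname{tr}R=o(p)$ and $\Delta=o(p)$. By (4.4) and Lemma 2.2, $T(s)\to\beta_0(s)$ in probability.

This limit is the same for all pairs satisfying (c), and the standard normal pair is one of them. Hence the e.d.f. tends to $F_{y,z}$. ∎

In particular, $\beta_0(s)=\int szx/(y+szx)\,dF_{y,z}$. Eliminating $\gamma$ from (4.6) and differentiating, we find
$$s=\frac{y\beta_0}{1-y\beta_0}\cdot\frac{1-z(1-\beta_0)}{z(1-\beta_0)},\qquad \frac1{s\beta_0'(s)}=\frac1{\beta_0(1-y\beta_0)}+\frac1{(1-\beta_0)\{1-z(1-\beta_0)\}}.$$
Suppose the e.d.f. of $\mathbf F/\sigma$ tends to $F_{y,z}$, where $\sigma=g_1/g_2$. Then $\beta=\beta_0(\sigma)$ and
$$p^{-1}E\operatorname{tr}(B-B^2)\to\sigma\beta_0'(\sigma)=w.$$
This proves the "if" part of Theorem 1.2.

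**Proof that (c) implies (e).** Keep the same coordinates and sets. Choose $\gamma>0$ with $r=1-\gamma/\{y(1+\gamma)\}>0$. Apply Lemma 4.1 to the image of $mP_1|_{\Omega_1}$ under $\xi\mapsto(\gamma/p)^{1/2}\xi$.

Here $R\succeq(r-o(1))I$ and $\|R-rI\|_1=o(p)$. By the resolvent identity, $R$ may be replaced by $rI$ in (4.4). Adding or deleting an observation changes the resulting trace by at most one. So
$$p^{-1}\operatorname{tr}S_1\{S_1+(pr/\gamma)I\}^{-1}\to1-r\quad\text{in probability}.$$
As $\gamma$ varies, $r/\gamma$ covers $(0,\infty)$. The limiting e.d.f. of $S_1/m$ is therefore the same as for a standard normal population. The argument for $S_2/n$ is identical. ∎

## 5. DERIVATION OF THE NECESSARY CONDITIONS

**Lemma 5.1.** *In the setting of Theorem 1.2, suppose that $p^{-1}E\operatorname{tr}(B-B^2)\to w$. Then the laws of $\xi/\sqrt{g_k}$, $\xi\sim P_k$, $k=1,2$, satisfy (c).*

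*Proof.* We keep the Poisson sample and the notation of Section 3. For a point with label $k$, write $h=h_k$ and $g=g_k$. By (3.1) and (3.4),
$$V_1+V_2=o(p),\qquad E\|U\|_1\le(pE\|U\|_2^2)^{1/2}=o(p). \tag{5.1}$$
One realization of $W$ will supply a first system of coordinates, which we then correct by Lemma 4.1.

*Step 1: lengths and second moments.* By (5.1), there is $\delta_p\to0$ such that the random set of labelled points
$$\Omega=\{\xi:|q(\xi)-g|\le\delta_p\}$$
satisfies $E\mu(\Omega^c)=o(p)$. Put
$$M_k=\frac p{g_k}\int_\Omega W^{-1/2}\xi\xi^\top W^{-1/2}\,dP_k .$$
The integrand defining $U$ has trace at most one, and $n_k/\{w_k(1+g_k)^2\}\sim p/g_k$. So $E\|U-(M_1-M_2)\|_1=o(p)$. We have shown that
$$E\mu(\Omega^c)=o(p),\qquad E\|M_1-M_2\|_1=o(p). \tag{5.2}$$

*Step 2: fourth moments.* Fix $a>0$. Suppose that $\xi,\eta\in\Omega$ and $|q(\xi,\eta)|>a$, and add both points to the sample. Their entry of $H^\varepsilon$ is at least $a/C$ in absolute value. Also, for large $p$,
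$$\xi^\top(W+\eta\eta^\top)^{-1}\xi=q(\xi)-\frac{q(\xi,\eta)^2}{1+q(\eta)}\le g-a^2/C .$$
So the diagonal entry of $\xi$ differs from $h$ by at least $a^2/C$.

A row of $H^\varepsilon$ has at most $Ca^{-2}$ entries of the first kind. The expected number of diagonal entries of the second kind is at most $Ca^{-4}(V_1+V_2)$. Formula (2.2) now gives
$$E(\mu\times\mu)\{(\xi,\eta)\in\Omega^2:|q(\xi,\eta)|>a\}\le Ca^{-6}(V_1+V_2)=o(p).$$
On $\Omega^2$, we have $|q(\xi,\eta)|\le C$ and $q(\xi,\eta)^2\le C\mathcal K(\xi,\eta)$. Moreover, $E\iint\mathcal K\,d\mu\,d\mu\le p$. Splitting at $|q|=a$ and then letting $a\downarrow0$, we obtain
$$E\iint_{\Omega^2}q(\xi,\eta)^4\,d\mu\,d\mu=o(p). \tag{5.3}$$

*Step 3: a second sample.* Fix $\tau\in(0,1)$. Below, the constants $C$ do not depend on $\tau$, though the $o(p)$ terms may. Let $W'=S'+\varepsilon I$ come from an independent copy of the Poisson sample. Let $S''$ be the part of $S'$ contributed by points in $\Omega$.

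The matrix $S'-S''$ has expected rank $o(p)$, and $E\operatorname{tr}W^{-1}(S''+\varepsilon I)\le Cp$. Hence the expected number of eigenvalues of $W^{-1}W'$ above $\tau^{-1/2}$ is at most $C\sqrt\tau\,p+o(p)$. Since $W$ and $W'$ are exchangeable, the same bound holds for the number below $\tau^{1/2}$. Consequently,
$$E\operatorname{tr}\tau W(W'+\tau W)^{-1}\le C\sqrt\tau\,p+o(p).$$
Also $E\operatorname{tr}\varepsilon W'^{-1}=p-E\operatorname{tr}H^\varepsilon=o(p)$. By (2.3),
$$E\int\ell_{W'+\tau W}\,d\mu\ge p-C\sqrt\tau\,p-o(p).$$

Let $\lambda(\xi)$ be the conditional expectation of $\ell_{S''+\tau W}(\xi)$ given the first sample. Since $S''\preceq W'$, the last bound, (2.3) and (5.2) show that
$$p-\int_\Omega\lambda\,d\mu\ge0,\qquad E\Big(p-\int_\Omega\lambda\,d\mu\Big)\le C\sqrt\tau\,p+o(p). \tag{5.4}$$

Next, $\ell_{S''}\ge\ell_{W'}$, while $E\int_\Omega\ell_{S''}\,d\mu\le p$ and $E\int_\Omega\ell_{W'}\,d\mu=p-o(p)$. Together with (5.1), this gives $E\int_\Omega|\ell_{S''}-h|\,d\mu=o(p)$. Since $\ell_{S''+\tau W}\le\ell_{S''}$,
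$$E\int_\Omega(\lambda-h)_+\,d\mu=o(p). \tag{5.5}$$

*Step 4: construction of the matrix.* By Markov's inequality, for each large $p$ we can fix a realization of the first sample for which (5.2)–(5.5) hold without the expectation signs, with larger constants and $o(p)$ terms. Now $W$ and $\Omega$ are nonrandom. Choose coordinates in which $W=I$. Then $|\xi|\le C$ on $\Omega$.

By Brouwer's theorem on $\{\tau I\preceq\Sigma\preceq\tau I+\int_\Omega\xi\xi^\top d\mu\}$, there is a solution of
$$\Sigma=\tau I+\int_\Omega\frac{\xi\xi^\top}{1+\xi^\top\Sigma^{-1}\xi}\,d\mu .$$
Put $\hat\xi=\Sigma^{-1/2}\xi/(1+\xi^\top\Sigma^{-1}\xi)^{1/2}$. Apply Lemma 4.1 to the image of $\mu|_\Omega$ under $\Sigma^{-1/2}$. Here $R=\tau\Sigma^{-1}$. Also $\Delta=o(p)$, by (5.3), Lemma 2.1 and $\|\Sigma^{-1}\|\le1/\tau$. We obtain $\int_\Omega|\lambda-|\hat\xi|^2|\,d\mu=o(p)$.

Since $\int_\Omega h\,d\mu=p+o(p)$, relations (5.4) and (5.5) yield
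$$\int_\Omega(|\hat\xi|^2-h)_+\,d\mu=o(p),\qquad \int_\Omega\big||\hat\xi|^2-h\big|\,d\mu\le C\sqrt\tau\,p+o(p). \tag{5.6}$$
By the first relation, there is $\Omega^*\subset\Omega$ with $\mu(\Omega\setminus\Omega^*)=o(p)$ on which $\xi^\top\Sigma^{-1}\xi\le g+o(1)$ uniformly. For $\xi\sim P_k$, put
$$\zeta=(p/g_k)^{1/2}\Sigma^{-1/2}\xi\,1_{\Omega^*}(\xi),\qquad\Gamma_k=E\zeta\zeta^\top .$$
Then $|\zeta|^2\le p+o(p)$. Since $\tau$ is fixed, (5.2), (5.3) and Lemma 2.1 give
$$\|\Gamma_1-\Gamma_2\|_1=o(p),\qquad E(\zeta^\top\zeta')^4=o(p^3).$$

Because $\beta p/g_1\sim n_1/(1+g_1)$ and $(1-\beta)p/g_2\sim n_2/(1+g_2)$, we have
$$\beta\Gamma_1+(1-\beta)\Gamma_2\preceq(1+o(1))\int_\Omega\hat\xi\hat\xi^\top d\mu\preceq(1+o(1))I .$$
On $\Omega^*$, $|\xi^\top\Sigma^{-1}\xi-g|\le C\,||\hat\xi|^2-h|$. So the second relation in (5.6) gives $\operatorname{tr}\Gamma_k\ge p-C\sqrt\tau\,p-o(p)$. It follows that
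$$\|\Gamma_k-I\|_1\le C\sqrt\tau\,p+o(p),\qquad k=1,2 .$$

This construction is available for every fixed $\tau$. Letting $\tau=\tau_p\to0$ slowly enough, we obtain the hypotheses of Lemma 2.4 for the rescaled populations. ∎

Since (c) implies (a), Lemma 5.1 completes the proof of Theorem 1.2.

Under (b), we have $\beta=\alpha$, $h_1=h_2=c$ and $w=\alpha(1-\alpha)(1-c)$, and the bound (1.3) is attained. Here $g_1=g_2$, so (b) implies (c). Thus (a)–(d) are equivalent and imply (e).

**Remark.** Condition (1.5) cannot be omitted from Theorem 1.3. Let both populations be the law of $e_j+Z/p$, where $e_j$ is a uniformly chosen coordinate vector and $Z\sim N(0,I)$ is independent of it. By symmetry and uniqueness, $\Sigma(s)$ is scalar. Since $|\xi|\to1$ in probability, (1.4) gives $\beta_p(s)\to\beta_0(s)$.

However, with probability tending to $e^{-1/c}$, no other observation has the same index $j$ as the first. Taking $v=e_j$ in (2.1) shows that $H_{11}$ is then close to one with high probability. So (f) fails, and the e.d.f. does not tend to $F_{y,z}$.

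## 6. RELATION TO THE LIMITING SPECTRAL DISTRIBUTION OF A SAMPLE COVARIANCE MATRIX

**Lemma 6.1.** *Suppose the e.d.f. of $S_k/n_k$ tends to the Marchenko–Pastur law with ratio $y_k=\lim p/n_k\in(0,\infty)$. Then $P_k$ is standardized by a positive definite matrix $A_k$ with*
$$\|A_k\|\le1+o(1),\qquad\|A_k-I\|_2^2=o(p).$$

*Proof.* Let $S_0$ and $\tilde S$ be standard Wishart matrices with $2p$ and $n_k$ degrees of freedom, independent of each other and of $S_k$. Since $S_0$ is orthogonally invariant, replacing $S_k$ by the diagonal matrix of its ordered eigenvalues does not change the law of the spectrum of $S_kS_0^{-1}$. The same is true of $\tilde S$.

After these replacements, the e.d.f. of $(S_k-\tilde S)/n_k$ tends to the unit mass at zero. By Lemma 2.3, the F matrix formed from $S_k$ and $S_0$ has limit $F_{y_k,1/2}$. Since (a) implies (c), some $A_k$ standardizes both $P_k$ and $N(0,I)$. By polar decomposition, we may take $A_k$ positive definite.

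For $\xi\sim N(0,I)$ and $\Pr(\xi\notin\Omega)\to0$, the Cauchy–Schwarz inequality gives $\|E\xi\xi^\top1_{\Omega^c}\|\to0$. So (1.2) forces $A_k^2\preceq(1+o(1))I$ and $\operatorname{tr}A_k^2\ge p-o(p)$. These imply both bounds. ∎

**Proof that (e) implies (a).** Take $A=I$, and let $A_1,A_2$ be given by Lemma 6.1. The laws of $A_k\xi$, $\xi\sim P_k$, satisfy (c). Hence the F matrix formed from $A_1S_1A_1$ and $A_2S_2A_2$ has limit $F_{y,z}$.

With probability tending to one, $S_k/n_k$ is the sum of a matrix of bounded norm and a matrix of rank $o(p)$. So the e.d.f. of $(A_kS_kA_k-S_k)/n_k$ tends to the unit mass at zero. Since $z<1$, Lemma 2.3 applies and gives (a). This completes the proof of Theorem 1.1. ∎

**Proof of Corollary 1.4.** Suppose the two conditions hold, and put $\zeta=\xi1\{|\xi|^2\le2p\}$. Then $E\zeta\zeta^\top\preceq I$. Since $E(\xi^\top\eta)^2=p$, for every $a>0$,
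$$E(\zeta^\top\zeta')^4\le a^2p^3+16p^4\Pr(|\xi^\top\eta|>ap).$$
So $I$ standardizes $P_1$. The proof that (c) implies (e), which treats each population separately, gives the Marchenko–Pastur limit.

Conversely, take $A=A_1$ from Lemma 6.1, with its set $\Omega$. Then $|\xi|^2\ge p-o(p)$ with probability tending to one, and $E|\xi|^2=p$. Hence $E\,||\xi|^2/p-1|\to0$, and so $E|\xi|^21_{\Omega^c}(\xi)=o(p)$.

Put $\zeta=A\xi1_\Omega(\xi)$ and $\zeta'=A\eta1_\Omega(\eta)$. Then
$$E(\xi^\top\eta-\zeta^\top\zeta')^2\le2\|I-A^2\|_2^2+4\|A\|^4E|\xi|^21_{\Omega^c}(\xi)=o(p).$$
By Markov's inequality and (1.2),
$$\Pr(|\xi^\top\eta|>2ap)\le\frac{o(p)}{a^2p^2}+\frac{o(p^3)}{a^4p^4}=o(1/p).\qquad∎$$

## REFERENCES

Adamczak, R. (2013). Some remarks on the Dozier–Silverstein theorem for random matrices with dependent entries. *Random Matrices Theory Appl.* **2**.

Bai, Z. D., Hu, J., Pan, G. and Zhou, W. (2015). Convergence of the empirical spectral distribution function of Beta matrices. *Bernoulli* **21**, 1538–1574.

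Bai, Z. D., Yin, Y. Q. and Krishnaiah, P. R. (1984). On limiting empirical distribution function of the eigenvalues of a multivariate F matrix. Technical Report 84-42, Center for Multivariate Analysis, University of Pittsburgh.

Bai, Z. D., Yin, Y. Q. and Krishnaiah, P. R. (1986). On limiting spectral distribution of product of two random matrices when the underlying distribution is isotropic. *J. Multivariate Anal.* **19**, 189–200.

Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**, 425–442.

Benaych-Georges, F. and Couillet, R. (2016). Spectral analysis of the Gram matrix of mixture models. *ESAIM Probab. Stat.* **20**, 217–237.

Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. *Stat. Surv.* **9**, 32–105.

El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* **19**, 2362–2405.

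Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* **25**, 1514–1531.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13**, 723–773.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19**, 2102–2119.

Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. arXiv:2301.09543.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457–483.

Niu, C., Liao, Z., Ling, Z. and Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. *Proc. International Conference on Machine Learning.*

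Pajor, A. and Pastur, L. (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.* **195**, 11–29.

Silverstein, J. W. (1985). The limiting eigenvalue distribution of a multivariate F matrix. *SIAM J. Math. Anal.* **16**, 641–646.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55**, 331–339.

von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* **24**.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* **8**, 937–957.

Xia, J. and Xiong, M. (2014). On a question of Babadi and Tarokh. *IEEE Trans. Inform. Theory* **60**, 7355–7367.

Xie, X. (2026). Radial Marchenko–Pastur laws: projection characterizations and rigidity. arXiv:2609.08328.

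Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.* **21**.

Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1983). Limiting behavior of the eigenvalues of a multivariate F matrix. *J. Multivariate Anal.* **13**, 508–516.
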